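# FULL-STEP NEWTON METHODS CAN FAIL FOR EVERY pNCP-FUNCTION: OSCILLATION, EXPONENTIAL DELAY, INSTABILITY IN ℓ²

Claude

*Autonomous unpublished manuscript*

**Abstract**

For strongly monotone complementarity problems, the NCP-functions of Kummer's class pNCP yield Newton matrices that are uniformly regular on bounded sets. We show that no function of this class makes the full-step Newton method globally convergent. More generally, let $g$ be a locally Lipschitz NCP-function which is semismooth at the origin and whose generalized gradients are nonnegative and nonzero. We construct a strictly convex quadratic program, with condition number below 320, on which the method fails to converge from an open set of starting points. The dimension and the scaling depend on $g$, but the number 320 does not. In $\ell^2$, the open set can be made dense. For positively homogeneous $g$ of this kind, and condition numbers below 1640, we also obtain convergence after exponentially many steps, and a problem in $\ell^2$ whose generic Newton sequences approach and leave the solution infinitely often.

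**Keywords:** generalized Newton methods, NCP-functions, complementarity, regularity, lower bounds.

**Mathematics Subject Classification:** 90C33, 49M15, 90C20, 90C60.

## 1 Introduction

An NCP-function is a function $g:R^2\to R$ whose zeros are the two nonnegative half-axes. It turns the complementarity problem

$$x\ge 0,\qquad u(x):=Mx+q\ge 0,\qquad \langle x,u(x)\rangle=0 \tag{1.1}$$

into the equations $g(u_i(x),x_i)=0$, to which nonsmooth Newton methods apply, cf. [7, 10, 12, 15]. In this paper $M$ is symmetric and positive definite. So (1.1) describes the minimizer $x^*$ of a strictly convex quadratic function on the nonnegative orthant.

Kummer [12] analysed these methods for a whole class pNCP of positively homogeneous functions. He showed that every Newton step solves a weighted equation [12, (4.17)]. Under strong monotonicity, the Newton matrices are uniformly regular on every bounded set [12, Theorem 4.4]. Thus regularity holds globally, whereas his convergence statement [12, Lemma 3.2] is local. The class pNCP leaves a function on the unit circle largely free. One may therefore ask whether some choice of $g$ makes the convergence global too.

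The negative results known to us concern $g=\min$. Ben Gharbia and Gilbert [2] found cycles for P-matrices, and Curtis, Han and Robinson [6] give a cycle for a strictly convex quadratic program. Dussault, Frappier and Gilbert [8] proved that certain globalizations may need $n$ steps in dimension $n$. In function spaces, the convergence theory needs a norm gap [11], and iteration counts can grow under mesh refinement [14].

For $g=\min$, a step is determined by a sign pattern, up to ties. For general $g$, the weights vary in a continuum and retain information about earlier steps. We shall treat all these methods at once. Call $g$ *admissible* if it is locally Lipschitz, semismooth at the origin, and has only nonnegative, nonzero generalized gradients. This includes pNCP. For the method with full steps we prove the following.

(i) For every admissible $g$, there is a problem (1.1) with $\operatorname{cond}M<320$ and an open set of starting points from which no Newton sequence converges. For homogeneous $g$, failure from the starting point $0$ can also be arranged (Theorem 5.1).

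(ii) For every homogeneous admissible $g$, there are problems of arbitrarily large dimension $n$, with $\operatorname{cond}M<1640$, on which the method converges from an open set, but only after $2^{cn}$ steps. Here $c=c(g)>0$. Deciding convergence is PSPACE-hard (Theorem 5.2).

(iii) In $\ell^2$, the open set in (i) can be made dense, so even local convergence is lost (Theorem 6.1). For homogeneous admissible $g$, there is a problem with $\operatorname{cond}M<1640$ where, from a residual set of starting points, the error has lower limit 0 and upper limit at least 100 (Theorem 6.2).

The scaling of $M$ depends on $g$. We make no claim about methods with a line search.

In §2, we reduce all these methods to one inequality for the weights. In §3 and §4, we show that this inequality forces the iterates to follow the signals in a prescribed network. The results are derived in §5 and §6. Threshold networks go back to [13], and the picture of a pulse that circulates with a recovering tail behind it comes from [16]. The simulation of circuits by an optimization method is known from the simplex method, cf. [9]. Our contribution is a pair of variables that passes a pulse on exactly once, however its weights decay afterwards.

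**Example.** With $j$ taken modulo $P$, put

$$f(x)=\sum_{j}\Big[\tfrac12\Big(x_{j1}+x_{j2}-\frac{x_{j-1,1}-x_{j-1,2}}{75}\Big)^2+\frac{(x_{j1}-x_{j2})^2}{600}+x_{j1}+3x_{j2}\Big]$$

and $u=\mu\nabla f$. The solution $x^*=0$ is strictly complementary. Given $g\in$ pNCP, choose $\mu$ and then $P$ sufficiently large. Start at the unconstrained minimizer of $f$ over the plane of the variables $x_{01},x_{02}$. Then the $t$-th Newton iterate satisfies $x_{t1}-x_{t2}>260$ for every $t$.

**Notations.** The norm $\|\cdot\|$ is that of $R^n$ or $\ell^2$, and $\operatorname{cond}M=\|M\|\,\|M^{-1}\|$. For $\sigma\in R^2$, we write $|\sigma|$ for the maximum norm and $\min\sigma$ for the smaller component. The componentwise product is $a\circ x$, and $\partial g$ is Clarke's generalized gradient [5]. We put $z_i(x)=(u_i(x),x_i)$. *Homogeneous* means positively homogeneous of degree one.

## 2 Newton steps and weighted equations

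### Admissible NCP-functions

A locally Lipschitz NCP-function $g$ is *admissible* if

$$\partial g(\sigma)\subset R^2_+\setminus\{0\}\quad\text{for all }\sigma, \tag{2.1}$$

$$\max_{G\in\partial g(\sigma)}|G\sigma-g(\sigma)|=o(|\sigma|)\quad\text{as }\sigma\to0. \tag{2.2}$$

In the language of [12], condition (2.2) says that $\partial g$ is a Newton map at the origin. If $g$ is homogeneous, its left side vanishes: Euler's identity holds at points of differentiability and persists under limits and convex combinations.

The minimum, the Fischer–Burmeister function [10] and its penalized, nonhomogeneous version [3] are admissible. So is every $g\in$ pNCP. To see this, let $D^0g(\sigma)$ be the set of limits of gradients taken at $C^1$-points. By [12, (4.11), (4.14)], its elements are nonnegative and have component sum at least some $p>0$. By [12, Lemma 3.4, Theorem 3.6], we have $Dg(\sigma)e\in D^0g(\sigma)e$ for every direction $e$, wherever $Dg(\sigma)$ exists. The directions $(1,0)$, $(0,1)$ and $(1,1)$ now give (2.1).

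A *Newton step* $x\to x'$ solves

$$g(z_i(x))+G_i\,\big(z_i(x')-z_i(x)\big)=0,\qquad G_i\in\partial g(z_i(x)), \tag{2.3}$$

for all $i$, with any choice of the $G_i$. This includes the method (4.16) of [12].

### Weighted equations

For a vector $a$ of *weights* $a_i\in[0,1]$, put

$$R_a(x)=a\circ u(x)+(1-a)\circ x .$$

The following estimate is of a well-known type, cf. [4] and [12, Theorem 4.4].

**Lemma 2.1** (*uniform regularity*). *In $R^n$ and in $\ell^2$, the map $R_a$ has exactly one zero $x(a)$. With $c_M=(1+\|M\|)\|M^{-1}\|$,*

$$\|x-x(a)\|\le c_M\|R_a(x)\|\quad\text{for all }x. \tag{2.4}$$

*In particular $\|x(a)\|\le c_M\|a\circ q\|$. If $a'\to a$ componentwise, then $x(a')\to x(a)$ in norm.*

**Proof.** Let $A(a)$ be the linear part of $R_a$, and let $A(a)y=r$. A convex combination of $(My-r)_i$ and $(y-r)_i$ vanishes, so their product is nonpositive. Summation gives $\langle My,y\rangle\le\langle r,My+y\rangle$, hence $\|y\|\le c_M\|r\|$. This bound holds along the path $A(\tau a)$, $0\le\tau\le1$, which starts at the identity. So $A(a)$ is invertible, and (2.4) follows. Finally,

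$$R_{a'}(x(a))=(a'-a)\circ\big(u(x(a))-x(a)\big)\to0$$

by dominated convergence. ∎

Fix $\gamma\in(0,1]$ and put $\ell(\sigma)=\max\{\gamma\min\sigma,\ \gamma^{-1}\min\sigma\}$. We call the weights $a$ *$(\gamma,\varepsilon)$-feasible at $x$* if

$$R_a(x)_i\le \ell(z_i(x))+\varepsilon\quad\text{for all } i. \tag{2.5}$$

If also $\|R_a(x')\|_\infty\le\varepsilon$, then $x\to x'$ is a *$(\gamma,\varepsilon)$-step* with weights $a$. For $\varepsilon=0$ we speak of $\gamma$-feasible weights, $\gamma$-steps and $\gamma$-sequences. In a sequence, $a^t$ denotes the weights of the step $x^{t-1}\to x^t$.

**Lemma 2.2** (*Newton steps*). *Let $g$ be admissible. The linear operators in (2.3) and their inverses are uniformly bounded for $x$ in any bounded set. Moreover, there is $\gamma\in(0,1]$, depending only on $g$, with the following properties.*

(i) *If $g$ is homogeneous, every Newton step is a $\gamma$-step.*

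(ii) *If $|z_i(x)|\le r\le1$ for all $i$, every Newton step from $x$ is a $(\gamma,o(r))$-step. The function $o(\cdot)$ depends only on $g$.*

**Proof.** Write $G_i=c_i\,(a_i,1-a_i)$. The map $\partial g$ sends compact sets to compact subsets of $R^2_+\setminus\{0\}$. So the $c_i$ are bounded above and away from zero when $x$ is bounded, and Lemma 2.1 gives the first assertion.

Let $0<p\le\bar p$ bound the component sums of all $G\in\partial g(\sigma)$ with $|\sigma|\le2$. Put $\gamma=p/\bar p$. The point $\sigma-(\min\sigma)(1,1)$ is a zero of $g$. For $|\sigma|\le1$, Lebourg's mean value theorem [5] therefore gives $g(\sigma)=c\min\sigma$ with $c\in[p,\bar p]$. Hence $g(z_i(x))/c_i\le\ell(z_i(x))$ under the hypothesis of (ii).

Put $r_i=[G_iz_i(x)-g(z_i(x))]/c_i$. Then

$$R_a(x')_i=r_i,\qquad R_a(x)_i=g(z_i(x))/c_i+r_i .$$

So (ii) follows from (2.2). For homogeneous $g$, the bounds $p,\bar p$ hold on all of $R^2$, and $r_i=0$. ∎

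At the point $x=x(a)$, the numbers $x_i$ and $-u_i(x)$ cannot have opposite signs. We call the index $i$ *rising* if $x_i-u_i(x)>0$, and *falling* if $x_i-u_i(x)<0$.

**Lemma 2.3** (*change of weights*). *Let $a'$ be $\gamma$-feasible at $x(a)$. Then $a_i'\ge\gamma$ if $i$ is rising, and $a_i'\le(1-\gamma)a_i$ if $i$ is falling.*

**Proof.** Put $\zeta=x_i-u_i(x)$. Then $z_i(x)=\zeta\,(a_i-1,a_i)$ and $R_{a'}(x)_i=(a_i-a_i')\zeta$. For $\zeta>0$, condition (2.5) reads $a_i'\ge a_i+\gamma(1-a_i)$. For $\zeta<0$, it reads $a_i-a_i'\ge\gamma a_i$. ∎

## 3 Quadratic programs assigned to networks

### The construction

A *network* is a finite set $V$ of *cells*. Each cell $j$ has at most two *predecessors*, a *threshold* $d_j\in\{1,2\}$ and a *size* $\rho_j>0$. Put $C_{jk}=4/d_j$ if $k$ is a predecessor of $j$, and $C_{jk}=0$ otherwise. We require

$$\sum_kC_{jk}\le D\ \text{ for all } j,\qquad \sum_j(\rho_j/\rho_k)^2C_{jk}\le D\ \text{ for all } k, \tag{3.1}$$

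and we use one of the two parameter pairs

$$(D,\eta)=(4,\tfrac1{300})\qquad\text{or}\qquad(D,\eta)=(8,\tfrac1{1600}).$$

Cell $j$ carries two variables $x_{j1},x_{j2}$. Define

$$\alpha_j=\frac{x_{j1}+x_{j2}}{\rho_j},\qquad\beta_j=\frac{x_{j1}-x_{j2}}{\rho_j},\qquad s_j=\pi_j+\eta\sum_kC_{jk}\beta_k,\qquad e_j=\alpha_j-s_j .$$

We regard $\eta\beta_j$ as the output of the cell and $s_j$ as its input. The constants $\pi_j$ are zero except in the proof of Theorem 5.1 (ii). For that proof, Lemmas 3.2 and 4.1 admit any $|\pi_j|\le0.01$.

The assigned problem (1.1) is given by

$$f(x)=\sum_j\rho_j^2\Big[\tfrac12e_j^2+\tfrac\eta2\beta_j^2+2\alpha_j-\beta_j\Big],\qquad u=\mu\nabla f,\qquad\mu=\frac1{\gamma\eta^2}. \tag{3.2}$$

With $\theta_j=1+\eta\sum_k(\rho_k/\rho_j)^2C_{kj}e_k$, differentiation yields

$$\frac{u_{j1}}{\mu\rho_j}=\alpha_j+\eta\beta_j-(s_j-2)-\theta_j,\qquad\frac{u_{j2}}{\mu\rho_j}=\alpha_j-\eta\beta_j-(s_j-2)+\theta_j. \tag{3.3}$$

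For $\pi=0$ we obtain $(q_{j1},q_{j2})=\mu\rho_j(1,3)$, so $x^*=0$.

**Lemma 3.1** (*condition number*). *The spectrum of $\nabla^2f$ lies between $2\eta(1+\eta D)^{-2}$ and $2(1+\eta D)^2$. Hence $\operatorname{cond}M<320$ for $D=4$, and $\operatorname{cond}M<1640$ for $D=8$.*

**Proof.** We may take $\pi=0$. Use the norm $\|\beta\|_\rho^2=\sum_j\rho_j^2\beta_j^2$. By (3.1) and the Cauchy–Schwarz inequality, $\|C\beta\|_\rho\le D\|\beta\|_\rho$. So the map $(\alpha,\beta)\mapsto(e,\beta)$ and its inverse have norm at most $1+\eta D$. It remains to note that

$$\langle x,\nabla^2f\,x\rangle=\|e\|_\rho^2+\eta\|\beta\|_\rho^2,\qquad \|\alpha\|_\rho^2+\|\beta\|_\rho^2=2\|x\|^2 .\qquad ∎$$

### The response of a cell

We pass to the scaled weights

$$w_i=\frac{1-a_i}{\mu a_i}\in[0,\infty],$$

and put $\chi=1-\gamma/2$ and $L=\lceil(2/\gamma)\ln(11\mu)\rceil$. Then

$$a_i\ge\gamma\ \Rightarrow\ w_i<\eta^2,\qquad\qquad a_i\le\chi^L\ \Rightarrow\ w_i>10. \tag{3.4}$$

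So one rising step makes $w_i$ almost zero, whereas its recovery may take up to $L$ falling steps. A cell $j$ is called

- *firing* if $w_{j1}\le\eta^2$ and $w_{j2}\le\eta^2$,
- *blocked* if $w_{j2}\ge10$,
- *proper* if $w_{j1}\le\eta^2$ or $w_{j2}\ge1$.

The nominal output and the nominal input are given by

$$\Lambda(w)=\frac{\eta(4+w)}{4\eta+w},\qquad S_j=\sum_kC_{jk}\Lambda(w_{k2}).$$

The function $\Lambda$ decreases from $1$ to $\eta$ on $[0,\infty]$, and

$$\Lambda(\eta^2)\ge1-\eta/4,\qquad\Lambda(1)\le5\eta,\qquad\Lambda(10)\le1.4\,\eta. \tag{3.5}$$

In particular, blocked predecessors contribute less than $0.1$ to $S_j$ in total.

**Lemma 3.2** (*signs*). *For arbitrary weights $a$, the following holds at $x(a)$.*

(i) *$(j,1)$ is rising if $w_{j2}\le1$. It is also rising if $S_j\ge2$ and all predecessors of $j$ are proper.*

(ii) *$(j,2)$ is rising if $w_{j1}\ge10$, $S_j\ge3.9$ and all predecessors of $j$ are proper.*

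(iii) *$(j,1)$ is falling if $j$ is blocked and $S_j\le0.1$.*

(iv) *$(j,2)$ is falling if $w_{j1}\le\eta^2$ or $S_j\le2.1$.*

(v) *$\eta\beta_j\ge0.87$ if $j$ is firing, and $\eta\beta_j\le0.13$ if $j$ is blocked.*

Statements (i) and (iv) contain the mechanism. A lasting input keeps $w_{j1}$ small, and this prevents the cell from firing a second time.

**Proof.** Suppose first that all $w_i$ are finite.

*Step 1: one cell.* Omit the index $j$ and put $\xi_i=x_{ji}/\rho_j$. By (3.3), the equation $R_a(x)=0$ gives

$$(1+\eta+w_1)\xi_1+(1-\eta)\xi_2=s-2+\theta,$$
$$(1-\eta)\xi_1+(1+\eta+w_2)\xi_2=s-2-\theta .$$

The determinant is $\Delta=4\eta+(1+\eta)(w_1+w_2)+w_1w_2$. Let $\omega(w)=(2\eta+w)/(2+w)$, which increases from $\eta$ to 1. Then

$$\xi_1=\frac{2+w_2}{\Delta}\big[\omega(w_2)(s-2)+\theta\big],\qquad\xi_2=\frac{2+w_1}{\Delta}\big[\omega(w_1)(s-2)-\theta\big]. \tag{3.6}$$

Adding and subtracting, we get

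$$\alpha=\kappa(s-2)+\nu\theta,\qquad\eta\beta=\lambda\theta+\eta\nu(s-2), \tag{3.7}$$

where

$$\kappa=\frac{4\eta+w_1+w_2}{\Delta}\in[0,1],\qquad\nu=\frac{w_2-w_1}{\Delta}\in[-1,1],\qquad\lambda=\frac{\eta(4+w_1+w_2)}{\Delta}.$$

Clearly $0\le\lambda\le\Lambda(w_1+w_2)\le\Lambda(w_2)\le1$. For a proper cell we also have

$$\lambda\ge\Lambda(w_2)-5\eta. \tag{3.8}$$

If $w_2\ge1$, this follows from (3.5). If $w_1\le\eta^2$, it follows from $\Delta\le(1+2\eta)(4\eta+w_2)$.

*Step 2: the coupling.* Put

$$E=\max\{2,\max_j|s_j|\},\qquad T=\max_j|\theta_j-1|,\qquad B=E+1+T .$$

By (3.7), $e=-(1-\kappa)s-2\kappa+\nu\theta$. So $|e_j|\le B$ for all $j$, and (3.1) gives $T\le\eta DB$. Again by (3.7),

$$|\eta\beta_j-\lambda_j|\le T+\eta(E+2)\le\eta\,[(D+1)B+1].$$

Inserting this in the definition of $s_j$ yields

$$B\le D+1.01+\eta D\,[(D+2)B+1].$$

Both parameter pairs satisfy $\eta D(D+2)\le0.08$ and $\eta D[(D+2)^2+1]\le0.51$. Hence $B\le D+2$, and

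$$|\theta_j-1|\le0.08,\qquad|\eta\beta_j-\lambda_j|\le\eta(D^2+3D+3)=\frac{0.48}{D}-5\eta. \tag{3.9}$$

Together with (3.5) and (3.8), this proves (v). It also gives

$$-\tfrac12\le s_j\le S_j+\tfrac12,\qquad\text{and}\quad s_j\ge S_j-\tfrac12\ \text{ if all predecessors are proper.} \tag{3.10}$$

*Step 3: the brackets in (3.6).* In case (i), either $\omega(w_2)\le0.336$ and $s-2\ge-2.5$, or $s-2\ge-0.5$. So the first bracket is at least $0.92-0.84>0$.

In case (ii), the second bracket is at least $\frac56\cdot1.4-1.08>0$. In case (iii), the first bracket is at most $-\frac56\cdot1.4+1.08<0$. In case (iv), the second bracket is at most $\max\{2\eta D,\,0.6\}-0.92<0$.

*Step 4: infinite weights.* Replace them by a number tending to infinity. Proper cells remain proper. By Lemma 2.1, statement (v), the bound on $\theta_j$ and (3.10) pass to the limit. So the brackets have nonzero limits with the signs found in Step 3.

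The quantity $\xi_i-u_{ji}/(\mu\rho_j)=(1+w_i)\xi_i$ equals its bracket times a factor of at least $\frac12$. Its limit therefore has the same strict sign, which is the sign of $x_{ji}-u_{ji}$. ∎

## 4 The iterates follow the network

A network is *layered* if all sizes are 1 and $V$ is partitioned into layers $V_l$, with $l$ taken modulo $P$, such that

- all predecessors of cells in $V_{l+1}$ belong to $V_l$, and
- $P\ge2L+1$.

For $F\subset V_l$, let $F^+\subset V_{l+1}$ be the set of cells $j$ with at least $d_j$ predecessors in $F$. The *run* of a set $F_0\subset V_0$ is defined by $F_{t+1}=F_t^+$.

### Invariant sets of weights

For $F\subset V_l$, let $W(l,F)$ be the compact set of weights satisfying the following conditions.

(W1) The cells in $F$ are firing, and those in $V_l\setminus F$ are blocked.

(W2) All cells are proper.

(W3) If $j\notin V_{l+1}$, then $w_{j1}\le\eta^2$ or $S_j\le2$.

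(W4) If $j\in V_{l-k}$ with $1\le k\le P-1$, then $a_{j2}\le\chi^k$. If moreover $k>L$, then $a_{j1}\le\chi^{k-L}$.

**Lemma 4.1** (*one step*). *Let $a\in W(l,F)$, and let $a'$ be $\gamma$-feasible at $x(a)$. Then $a'$ lies in the interior of $W(l+1,F^+)$ relative to the cube of all weights. Moreover, $(j,2)$ is falling at $x(a)$ for every $j\notin F^+$.*

**Proof.** We use Lemma 2.3 and (3.4) throughout. Roman numerals refer to Lemma 3.2.

Let $j\in F^+$. Then $S_j\ge4\Lambda(\eta^2)\ge3.9$. Condition (W4) with $k=P-1\ge2L$ gives $w_{j1}>10$. By (i) and (ii), both indices of $j$ are rising. So $w'_{j1},w'_{j2}<\eta^2$.

Let $j\notin F^+$. If $j\in V_{l+1}$, its predecessors in $F$ contribute at most 2 to $S_j$, and the others are blocked. Hence $S_j\le2.1$. If $j\notin V_{l+1}$, then (W3) applies. In both cases $(j,2)$ is falling by (iv). Thus

$$a'_{j2}\le(1-\gamma)a_{j2}\quad\text{and}\quad w'_{j2}\ge w_{j2}\qquad(j\notin F^+). \tag{4.1}$$

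We now verify the conditions of $W(l+1,F^+)$ for $a'$, with strict inequalities.

*(W1).* The cells in $F^+$ have been treated. For $j\in V_{l+1}\setminus F^+$, conditions (W4) and (4.1) give $w'_{j2}>10$.

*(W2).* If $j\in F^+$ or $w_{j2}\le1$, then $(j,1)$ is rising and $w'_{j1}<\eta^2$. Otherwise $w'_{j2}\ge w_{j2}>1$.

*(W3).* Let $j\notin V_{l+2}$. No predecessor of $j$ lies in $F^+$, so $S'_j\le S_j$ by (4.1). If $S_j<2$, then $S_j'<2$. If $S_j\ge2$, then (i) gives $w'_{j1}<\eta^2$.

*(W4).* Let $j\in V_{l-k}$ with $0\le k\le P-2$. Then $j\notin F^+$, so $a'_{j2}\le(1-\gamma)\chi^k<\chi^{k+1}$. If $k\ge L$, then $j$ and its predecessors are blocked by (W4). Now (iii) gives $a'_{j1}\le(1-\gamma)\chi^{k-L}<\chi^{k+1-L}$. ∎

### Exact and inexact sequences

**Theorem 4.2** (*simulation*). *Consider a layered network with $\pi=0$ and a run $(F_t)$. Let $a^0$ equal 1 on the cells of $F_0$ and 0 elsewhere. There are $\varepsilon>0$ and an open neighborhood $U$ of $x(a^0)$ such that every finite or infinite sequence of $(\gamma,\varepsilon)$-steps starting in $U$ satisfies*

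(i) *$\|x^t\|\le1+c_M\|q\|$ for all $t$;*

(ii) *$\|x^t\|>100$ if $F_t\ne\emptyset$, and $\|x^{t+1}-x^t\|>100$ if $F_{t+1}\ne\emptyset$.*

*If the run becomes empty, then every infinite $\gamma$-sequence starting in $U$ converges to $x^*=0$.*

**Proof.** We claim that, for small $\varepsilon>0$ and all pairs $(l,F)$,

$$a\in W(l,F),\quad\|R_a(x)\|_\infty\le\varepsilon,\quad a'\ (\gamma,\varepsilon)\text{-feasible at }x\quad\Longrightarrow\quad a'\in W(l+1,F^+).$$

Otherwise there are counterexamples for a sequence $\varepsilon\to0$. After passing to a subsequence, $(l,F)$ is fixed and the weights converge to some $a\in W(l,F)$ and some $a'$. By Lemma 2.1, the points $x$ converge to $x(a)$. So $a'$ is $\gamma$-feasible at $x(a)$ but not interior to $W(l+1,F^+)$. This contradicts Lemma 4.1.

By (2.4), we may decrease $\varepsilon$ so that $\|R_a(x)\|_\infty\le\varepsilon$ implies $\|x-x(a)\|\le1$. Put

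$$U=\{x:\|R_{a^0}(x)\|_\infty<\varepsilon\}.$$

The weights $a^0$ belong to $W(0,F_0)$. By induction, $a^t\in W(t,F_t)$ and $\|x^t-x(a^t)\|\le1$. This gives (i).

A cell in $F_t$ is firing at time $t$. If $t\ge1$, it is blocked at time $t-1$ by (W4). Since $\eta\le1/300$, Lemma 3.2 (v) yields

$$\|x(a^t)\|>180,\qquad \|x(a^t)-x(a^{t-1})\|>150 .$$

This gives (ii).

Once the run is empty, all indices $(j,2)$ are falling at every step of a $\gamma$-sequence. After $L$ more steps, all cells are blocked. From then on, all indices $(j,1)$ are falling as well. Hence $a^t\to0$ and $x^t=x(a^t)\to0$. ∎

## 5 Newton's method in finite dimension

### Failure of global convergence

**Theorem 5.1** (*oscillation*). *Let $g$ be admissible, and take $\gamma$ from Lemma 2.2.*

(i) *There are a problem (1.1) of dimension $O(\gamma^{-1}\log(2/\gamma))$ with $\operatorname{cond}M<320$, a nonempty open set and $c>0$ such that every Newton sequence starting in this set satisfies*

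$$\|x^t-x^*\|\ge c\quad\text{and}\quad\|x^{t+1}-x^t\|\ge c\qquad\text{for all }t\ge1. \tag{5.1}$$

*The matrix $M$ has at most six nonzero entries per row.*

(ii) *If $g$ is homogeneous, there is also a problem with one more variable and $\operatorname{cond}M<320$ for which (5.1) holds for every Newton sequence with $x^0=0$.*

**Proof.** (i) Take the ring with $P=2L+1$ cells, where $V_j=\{j\}$, $d_j=1$, and $j-1$ is the only predecessor of $j$. Here $D=4$, and we obtain the example of the introduction. The run $F_t=\{t\bmod P\}$ never becomes empty. For homogeneous $g$, Lemma 2.2 (i) and Theorem 4.2 complete the proof.

For general $g$, take $\varepsilon$ and $U$ from Theorem 4.2. Let $K$ bound all $|z_i(x)|$ on the ball $\|x\|\le1+c_M\|q\|$. Choose $\delta_0>0$ such that

$$\delta K\le1\quad\text{and}\quad o(\delta K)\le\delta\varepsilon\qquad(0<\delta\le\delta_0),$$

with $o(\cdot)$ from Lemma 2.2 (ii). Replace $q$ by $\delta q$, and let $(\delta x^t)$ be a Newton sequence of the new problem with $x^0\in U$.

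As long as $x^t$ lies in the ball, $x^t\to x^{t+1}$ is a $(\gamma,\varepsilon)$-step of the original problem. By Theorem 4.2 (i) and induction, this is always the case. So (5.1) holds on $\delta U$ with $c=100\delta$, for every $\delta\le\delta_0$.

(ii) Add a variable $y$ to the ring. Put $\pi_1=4(1-y/Y)$ and $\pi_j=0$ for $j\ne1$, and add $\frac12(y-Y)^2$ to $f$. The solution is $(x,y)=(0,Y)$. As $Y\to\infty$, the Hessian tends to $\operatorname{diag}(\nabla^2f,1)$. By Lemma 3.1, the condition number is below 320 for large $Y$.

At the origin, the components of $u$ belonging to cell 1 and to $y$ are negative. All others are positive, by (3.3). So the first weights are at least $\gamma$ at these three indices and zero elsewhere. Their restriction to the ring lies in $W(1,\{1\})$.

Consider a step in which $y$ has scaled weight $w\le\eta^2$. Its equation is $(1+w)y=Y-4e_1/Y$. Hence

$$|\pi_1|\le4\eta^2+16|e_1|/Y^2 .$$

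Lemma 2.1, applied to the ring, gives $|e_1|\le c'(1+|\pi_1|)$, with $c'$ independent of $Y$ and of the weights. For large $Y$ it follows that $|\pi_1|\le0.01$, and in particular $y>0$. Thus the index of $y$ is rising again, and Lemma 4.1 applies to the ring. By induction, the ring weights at time $t$ lie in $W(t,\{t\bmod P\})$. Lemma 3.2 (v) gives (5.1) as before. ∎

**Remarks.**

(i) For homogeneous functions, only the inequality (2.5) was used. One may therefore change $g$ from index to index and from step to step, using all past information. The examples persist as long as these functions have a common constant $\gamma$.

(ii) We have not optimized the number 320, but it cannot be replaced by 4. Let $g=\min$ and $\operatorname{cond}M<4$. After the first step, the method is invariant under scaling of $u$. So we may assume that the spectrum of $M$ lies in $(\frac12,2)$. Then $H=(I+M)^{-1}(I-M)$ has norm below $\frac13$. For $\zeta=x-u(x)$, a step reads $\zeta'=HJ\zeta'+\text{const}$, where $J$ is diagonal, $\|J\|\le1$ and $(J\zeta)_i=|\zeta_i|$. This gives the known contraction estimate, cf. [1],

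$$\|\zeta'-\zeta^*\|\le\frac{2\|H\|}{1-\|H\|}\,\|\zeta-\zeta^*\|.$$

(iii) For homogeneous $g$, normalizing the diagonal of $M$ does not restore global convergence. Take $M,q$ from the ring, let $N=M^{-1}$, and let $Q$ be diagonal with $Q_{ii}^2=1-N_{ii}$. The function

$$\tfrac12\langle v-q,N(v-q)\rangle+\tfrac12\|Qv+y-Y\mathbf 1\|^2$$

of $(v,y)$ has a Hessian with unit diagonal and condition number $O(1/\gamma)$. If $Qv+y=Y\mathbf 1$ and $y>0$, then (2.5) forces the weights of $y$ to be 1. So this equation persists. Since (2.5) is symmetric in $u$ and $x$, the point $x=N(v-q)$ makes a $\gamma$-step of the ring. These points stay bounded, so $y$ stays positive for large $Y$. The oscillation is thus inherited, although the condition number now depends on $g$.

### Convergence after exponentially many steps

**Theorem 5.2** (*delay and hardness*). *Let $g$ be admissible and homogeneous.*

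(i) *There is $P=P(g)$ such that, for every $m\ge1$, some problem (1.1) of dimension $8Pm$ with $\operatorname{cond}M<1640$ has the following property. All Newton sequences from a nonempty open set converge to $x^*$, but $\|x^t-x^*\|>100$ for all $t\le2^m$.*

(ii) *Given rational $M,q,x^0$ with $\operatorname{cond}M<1640$, it is PSPACE-hard to decide whether the Newton sequences from $x^0$ converge. This holds under the promise that all of them converge or none does.*

**Proof.** Decreasing $\gamma$ weakens (2.5), so we may take $\gamma$ rational. A cell with two predecessors is an OR-gate if $d_j=1$ and an AND-gate if $d_j=2$. A cell with one predecessor and $d_j=1$ copies its signal. If every cell has at most two successors, then (3.1) holds with $D=8$. By Theorem 4.2, it suffices to construct suitable runs.

(i) We build a binary counter. Let $P=2L+1$, and let $V_0$ consist of cells $b_i,\bar b_i,c_i,\bar c_i$ for $0\le i<m$. One round of $P$ steps computes

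$$b_i'=b_i\bar c_i\vee\bar b_ic_i,\qquad\bar b_i'=b_ic_i\vee\bar b_i\bar c_i,\qquad c_{i+1}'=b_ic_i,\qquad\bar c_{i+1}'=b_i'\vee\bar b_i\bar c_i .$$

For each $i$, layer $V_1$ holds the four products. Layer $V_2$ holds $b_i'$, $\bar b_i'$ and copies of $b_ic_i$ and $\bar b_i\bar c_i$. Layer $V_3$ holds the four results, which the remaining layers copy back to $V_0$. We feed $\bar c_m'$ into $c_0$, discard $c_m'$, and give $\bar c_0$ no predecessor. Each layer has $4m$ cells, and each cell has at most two successors.

Let $F_0$ consist of $c_0$, all $\bar b_i$, and the $\bar c_i$ with $i\ge1$. Until the first overflow $c_m'=1$, exactly one cell of each pair carries a signal, and $c_0=1$ in every round. Every second carry entering stage $i$ produces a carry into stage $i+1$. So an overflow occurs, but not before the $2^m$-th round. In particular $F_t\ne\emptyset$ for $t\le2^m$.

After the overflow, neither $c_0$ nor $\bar c_0$ carries a signal. One round later the same holds for $b_0,\bar b_0$, and this is permanent. By induction on $i$, all stages become permanently silent. So the run becomes empty.

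(ii) Fix a deterministic Turing machine that decides a PSPACE-complete language in polynomial space. Write its configurations as cyclic words, so that each new letter is a function of three adjacent old letters. Rejecting configurations stay unchanged.

Let $V_0$ contain one cell for each position and each letter. The new signal of this cell is a disjunction over the triples that produce the letter and contain no accepting state. Each term is the conjunction of the three old signals. Using trees of gates and copies, this takes a fixed number of layers, with at most two predecessors and two successors per cell. Add copying layers until $P\ge2L+1$, and let $F_0$ encode the initial configuration.

If the machine rejects, the run never becomes empty. If it accepts, some position becomes silent. Silence persists and spreads to both neighbors, so the run becomes empty. The data $M$, $q$ and $x^0=x(a^0)$ are rational and computable in polynomial time. ∎

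## 6 Newton's method in Hilbert space

The convergence criterion [12, Lemma 3.2] holds in Banach spaces. It requires uniformly regular Newton operators which form a Newton map at the solution. By Lemma 2.2, the regularity is available in $\ell^2$. The next theorem shows that no admissible $g$ guarantees the other requirement.

**Theorem 6.1** (*failure on an open dense set*). *For every admissible $g$, there are a problem (1.1) in $\ell^2$ with $\operatorname{cond}M<320$ and an open dense set $\Omega\subset\ell^2$ such that no Newton sequence starting in $\Omega$ converges, even weakly.*

**Proof.** Take $M,q,U,\delta_0$ from the proof of Theorem 5.1 (i). Form the direct sum of the problems $(M,\delta_mq)$, where $\delta_m=2^{-m}\delta_0$ and $m\ge1$. Let $\Omega$ be the set of points whose $m$-th block lies in $\delta_mU$ for at least one $m$.

This set is open. It is dense, because $U$ is bounded and the blocks of any point of $\ell^2$ tend to zero. The Newton equations split into blocks, and a block starting in $\delta_mU$ does not converge. ∎

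In this example, the oscillation is small when it comes from a distant block. Cells of different sizes allow us to amplify it to a fixed amplitude.

**Theorem 6.2** (*generic instability*). *For every homogeneous admissible $g$, there are a problem (1.1) in $\ell^2$, with $M$ banded and $\operatorname{cond}M<1640$, and a dense $G_\delta$-set of starting points from which every Newton sequence satisfies*

$$\liminf_{t\to\infty}\|x^t-x^*\|=0,\qquad\limsup_{t\to\infty}\|x^t-x^*\|\ge100 .$$

**Proof.** Take the infinite chain of cells $j=0,1,2,\dots$, where $d_j=1$, $\rho_j=2^{-j/2}$, and $j+1$ is the only predecessor of $j$. Then (3.1) holds with $D=8$. Formula (3.2) defines a problem in $\ell^2$ with $x^*=0$, and the proof of Lemma 3.1 applies unchanged. The operator $M$ couples only adjacent cells.

If $a$ has finite support, then $x(a)$ coincides with the corresponding point for every sufficiently long finite section of the chain. So Lemma 3.2 remains valid for such $a$. We prove the theorem for all $\gamma$-sequences.

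*Step 1: recovery.* Call a cell *resting* if $w_{j1},w_{j2}\ge10$. Suppose that the weights have finite support and that cell $j+1$ is blocked at all times in $[t_0,t_1]$. Lemma 3.2 (iii), (iv) and Lemma 2.3 give:

(a) cell $j$ is blocked in $[t_0+L,\,t_1+1]$ and resting in $[t_0+2L,\,t_1+1]$;

(b) if both weights of cell $j$ are zero at time $t_0$, they are zero in $[t_0,\,t_1+1]$.

*Step 2: starting points of finite support.* Let $x^0=y$ vanish on all cells $j\ge N$. On the cells $j>N$ we have $u(y)=q>0$. So their weights are zero at time 1, and by (b) they remain zero.

By (a), all cells are resting from time $t_N=1+(N+2)L$ on. Afterwards all indices are falling. Thus

$$\|x^t\|\le c_M\|q\|\,\chi^{\,t-t_N}\qquad(t\ge t_N). \tag{6.1}$$

*Step 3: a small perturbation.* Let $m\ge t_N+N+2$. Let $a^0$ equal 1 on cell $m$ and 0 elsewhere, and put $v_m=x(a^0)$. By Lemma 2.1, $v_m\to0$ as $m\to\infty$. Start at $x^0=y+v_m$.

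On the cells $j>N$, the pairs $z_i(x^0)$ and $z_i(v_m)$ agree. For these cells, the first step is therefore governed by Lemma 3.2 with the weights $a^0$. By (b), the cells $j>m$ keep zero weights forever. Again by (b) and downward induction, a cell $j$ with $N<j<m$ has zero weights up to time $m-j-1$.

For $j\le N$, repeated use of (a) shows that cell $j$ is resting in $[t_N,\,m-j-1]$. This interval is nonempty by the choice of $m$. So every cell $j<m$ is resting at time $m-j-1$.

Cell $m$ is firing at time 0. If cell $j+1$ is firing at time $m-j-1$, then Lemma 3.2 (i), (ii) show that cell $j$ is firing at time $m-j$. Thus cell 0 is firing at time $m$, and Lemma 3.2 (v) gives

$$\|x^m\|>100. \tag{6.2}$$

*Step 4: Baire's theorem.* Let starting points converge to $y$, and choose a $\gamma$-sequence from each of them. Along a subsequence, all weights $a_i^t$ converge. By Lemma 2.1 the iterates converge in norm for each $t$, and (2.5) passes to the limit. The limit is a $\gamma$-sequence from $y$.

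Consequently, for fixed $t$ and an open set $O$, the starting points from which every $\gamma$-sequence has $x^t\in O$ form an open set.

For $K\ge1$, let $\Omega_K$ consist of the starting points for which there is $t\ge K$ such that every $\gamma$-sequence has $\|x^t\|<1/K$. Define $\Omega_K'$ in the same way with the inequality $\|x^t\|>100$. Both sets are open. They are dense by (6.1) and (6.2), since points of finite support are dense. The intersection of all these sets is the required dense $G_\delta$-set. ∎
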